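# How deep does learning reach: the penetration depth in fully connected deep sign networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayes-optimal teacher-student learning in a fully connected network of sign perceptrons with width $N$, depth $L$ and $N$ outputs, trained on $M=\alpha N$ random patterns. Yoshino predicted, within a tree approximation, that the student crystallizes onto the teacher near both boundaries, over a thickness proportional to $\ln\alpha$. We determine the crystalline region without approximation. We take $N\to\infty$ first and measure overlaps in an infinitesimal symmetry-breaking field. For large $\alpha$ and $L\ge\alpha^4$, the region is attached to the output and has thickness

$$\frac{\ln\alpha}{4\ln(\pi/2)}+O(\ln\ln\alpha).$$

Inside it the teacher-student overlap is positive, with an explicit lower bound. Beyond it the overlap decays exponentially with the distance, up to an error that vanishes as $\alpha\to\infty$. In particular, the predicted crystal at the input is absent. The results are information-theoretic and do not provide an efficient algorithm.

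## 1 Introduction

A deep network may have far more weights than its training data can fix. Which of its layers do the data determine?

Yoshino [1] posed this question for a rectangular network of sign perceptrons, in the teacher-student framework of Gardner and Derrida [2]. Each pattern carries $N$ output bits, so $M=\alpha N$ patterns give $\alpha$ bits for each weight of one layer. His replica theory predicts a crystal-liquid-crystal profile. The student is correlated with the teacher within a penetration depth $\xi\propto\ln\alpha$ of either boundary, and uncorrelated in between, however deep the network is. The theory drops interaction loops which do not vanish as $N\to\infty$. A later paper [3] describes this approximation as uncontrolled for full connectivity and turns to diluted networks, where loops are rare.

Fully connected networks of proportional width have mostly been studied with one output. With $O(N)$ labels they reduce to linear models, as conjectured in [4] and proved in [5]. With order $N^2$ labels, as here, Barbier et al. [6] found layer-wise transitions by the replica method. For three or more hidden layers they assume that the activation has no linear component, which excludes the sign function. Rigorous results on random deep threshold networks include layer-wise recovery of sparse networks [7] and hardness of learning at large depth [8]. To our knowledge, neither an upper nor a lower bound of order $\ln\alpha$ on the penetration depth of the fully connected model has been proved.

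The main result of this paper gives both bounds, with the same constant. Let $L\ge\alpha^4$, and consider the layer at distance $k$ from the output. It is correlated with the teacher when $\alpha(2/\pi)^{4k}$ exceeds a fixed power of $\ln\alpha$. Its overlap is small when $\alpha(2/\pi)^{4k}$ is small. Thus the logarithmic law of [1] is correct at the output, while the liquid phase extends all the way to the input.

The exponent has a simple origin. Each layer transmits a weak signal with amplitude $b=\sqrt{2/\pi}$. Up to third order, a hidden layer acts like a noisy linear layer, whose neurons can be rotated freely. Individual neurons first become visible at fourth order, with strength $b^{4k}$. This must exceed the sampling noise $\alpha^{-1/2}$.

For the liquid phase, we bound the information that the data carry about a random rotation of one hidden layer. We reduce it to a one-pattern problem, to which the entropy formula for multi-layer generalized linear models applies [9–11]. The comparison with a linear layer is a form of Gaussian equivalence [12].

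For the crystalline phase, we locate hidden neurons through non-Gaussian projections of the output, as in independent component analysis [13]. A second-order Poincaré argument in the style of Chatterjee [14] shows that the candidates form a set of small Gaussian width. Eldan [15] introduced a related notion of low complexity.

Section 2 defines the model. Section 3 states the theorem and proves it from five lemmas. Section 4 discusses its limits. The lemmas are proved in Appendices A–C.

## 2 Model

### 2.1 Multi-layer feed-forward network

The spins $S_l\in\{\pm1\}^N$ obey

$$S_l=\operatorname{sgn}(W_lS_{l-1}),\qquad W_l=J_l/\sqrt N,\qquad l=1,\dots,L. \tag{1}$$

The $N\times N$ matrices $J_l$ have independent standard Gaussian entries. Only the directions of their rows affect (1), and these have the uniform distribution used in [1].

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and put $A\bullet B=\operatorname{tr}A^TB$. With probability exponentially close to one, $\|W_l\|\le3$ for all $l$.

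The letters $c,C$ denote positive absolute constants. In the proofs, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with everything else fixed, except in Taylor expansions. The notation $\tilde O(\cdot)$ also allows a power of $\ln N$ depending on $L$. Estimates of random quantities hold with probability tending to one.

### 2.2 Teacher-student setting

The teacher is a network drawn as above. It receives $M=\lfloor\alpha N\rfloor$ independent uniform inputs $X=(S_0^\mu)_{\mu\le M}$ and returns $Y=(S_L^\mu)_{\mu\le M}$. The Bayes-optimal student is a sample from the posterior of $J=(J_l)_l$ given $(X,Y)$. This posterior is the normalized Gardner measure on networks that fit the data.

## 3 Penetration depth

### 3.1 Order parameters

The posterior is invariant under permutations and sign flips of hidden neurons. As in [1, 16], we break this symmetry by a field that is removed after the thermodynamic limit. We give the student the additional observations

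$$\Xi_l=\sqrt\varepsilon\,J_l+G_l,\qquad l=1,\dots,L,$$

where the $G_l$ are independent standard Gaussian matrices. Define

$$R_{N,\varepsilon}(l)=N^{-2}\,\mathbb E\,\big\|\mathbb E[J_l\mid X,Y,\Xi]\big\|_F^2 .$$

This is the mean overlap between teacher and student, and also between two students. The minimal mean square error per weight is $1-R_{N,\varepsilon}(l)$. The order parameters are

$$R^+(l)=\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}R_{N,\varepsilon}(l),\qquad R^-(l)=\lim_{\varepsilon\downarrow0}\liminf_{N\to\infty}R_{N,\varepsilon}(l).$$

The limits in $\varepsilon$ exist by monotonicity.

### 3.2 Main result

Put $b=\sqrt{2/\pi}$, $P_0=I$ and $P_k=W_L\cdots W_{L-k+1}$. The spectral distribution of $P_k^TP_k$ converges to the Fuss–Catalan law $\nu_k$ [17]. This law has mean $1$, second moment $k+1$, and no atoms when $k\ge1$. If $\lambda$ has law $\nu_k$, then $\lambda^{1/k}$ becomes uniform on $[0,1]$ as $k\to\infty$ [18].

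**Theorem.** *There is an absolute constant $C$ with the following properties.*

*(a) For $\alpha\ge1$, $L\ge2$ and $0\le k\le L-1$,*

$$R^+(L-k)\le C\Big[\alpha\,(2/\pi)^{4k}+\alpha^{3/2}L^{-1/2}\ln^3L\Big].$$

*(b) For $\alpha\ge C$ and $0\le k\le L-2$,*

$$R^-(L-k)\ge\nu_k\big([t,\infty)\big)-\frac{C}{\ln^2\alpha},\qquad t=\frac{\ln^{22}\alpha}{\alpha\,(2/\pi)^{4k}}.$$

**Corollary.** *Let $\xi=\ln\alpha/(4\ln(\pi/2))$, and let $\alpha\to\infty$ with $L\ge\alpha^4$.*

1. *If $k-\xi\to\infty$, then $R^+(L-k)\to0$.*
2. *If $k\le\xi-13\ln\ln\alpha$, then $R^-(L-k)>0$ for large $\alpha$.*
3. *If $k/\xi\to s\in[0,1)$, then*
$$\liminf R^-(L-k)\ge1-(2/\pi)^{4(1/s-1)},$$
*where the right side is $1$ for $s=0$.*

*Moreover, for fixed $\alpha\ge1$ and fixed $l$, we have $R^+(l)\to0$ as $L\to\infty$.*

*Proof.* Statement 1 and the last statement follow from (a). In statement 2 we have $t\le1/2$, and the Paley–Zygmund inequality gives $\nu_k([1/2,\infty))\ge1/(4k+4)\ge c/\ln\alpha$.

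In statement 3, if $k\to\infty$ then $t^{1/k}\to(2/\pi)^{4(1/s-1)}$, and we use the uniform limit law. If $k$ is bounded, then $t\to0$ and $\nu_k(\{0\})=0$. ∎

### 3.3 Liquid phase

We prove (a). Since $R^+\le1$, we may assume that $k$ and $L$ exceed a large absolute constant. Put $l=L-k$.

**Rotating one layer.** Let

$$n=\lfloor L/2\rfloor,\qquad \sigma=8C_1/n,\qquad \theta=1-\sigma^2,$$

where $C_1$ is the absolute constant in (7) below. For $j\le n$, write $J_j=\sqrt\theta\,\hat J_j+\sigma\hat G_j$ with independent standard Gaussian matrices $\hat J_j,\hat G_j$. For $j>n$, put $\hat J_j=J_j$.

Let $O$ be an independent Haar orthogonal matrix. Obtain $\check J$ from $\hat J$ by the two replacements

$$\check J_l=O\hat J_l,\qquad \check J_{l+1}=\hat J_{l+1}O^T.$$

Then $O$ is independent of $(X,\check J)$. Put $\mathcal I=I(O;Y\mid X,\check J)$. We claim that

$$R_{N,\varepsilon}(l)\le72\,\mathcal I/N^2+36\,\varepsilon L+4\sigma^2+o(1). \tag{2}$$

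A standard Gaussian matrix $G$ is a Haar matrix times the independent matrix $(G^TG)^{1/2}$. The mean of the latter is $(8/(3\pi)+o(1))\sqrt N\,I$. Hence Jensen's inequality gives $\mathbb E e^{A\bullet O}\le e^{\|A\|_F^2/N}$ for all $A$, when $N$ is large.

The information about $O$ in $(X,\check J,Y,\Xi)$ is at most $\mathcal I+\varepsilon LN^2/2$. Let $B=\mathbb E[J_l\mid X,Y,\Xi]$. Apply the Donsker–Varadhan inequality to $\lambda B\bullet O^T\check J_l-9\lambda^2\|B\|_F^2$, set to zero when $\|\check J_l\|>3\sqrt N$. This gives

$$\lambda\,\mathbb E[B\bullet\hat J_l]\le\mathcal I+\varepsilon LN^2/2+9\lambda^2\,\mathbb E\|B\|_F^2+o(N^2).$$

Also,

$$\mathbb E\|B\|_F^2=\mathbb E[B\bullet J_l]\le\mathbb E[B\bullet\hat J_l]+\tfrac14\mathbb E\|B\|_F^2+2\sigma^2N^2.$$

Taking $\lambda=1/36$ proves (2).

**Decoupling the patterns.** We have $\mathcal I=H(Y\mid X,\check J)-H(Y\mid X,\hat J)$. By subadditivity of entropy,

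$$\mathcal I\le M\big[H(S_L\mid S_0,\check J)-H(S_L\mid S_0,\hat J)\big]+\mathcal T, \tag{3}$$

where $\mathcal T=MH(S_L\mid S_0,\hat J)-H(Y\mid X,\hat J)$. The next lemma says that the hidden parts $\sigma\hat G_j$ act almost independently on different patterns.

**Lemma 1.** $\limsup_N\mathcal T/N^2\le C\alpha^{3/2}L^{-1/2}\ln^3L$.

**Entropy of one pattern.** Let $Z_1,Z_2,Z_3$ be independent standard normal variables, and put $x=\operatorname{sgn}(\sqrt qZ_1+\sqrt{1-q}Z_2)$. Let $\mathcal E(q,r)$ be the minimal mean square error for $x$ given $Z_1$ and $\sqrt r\,x+Z_3$. Define

$$T(q,q')=\frac12\int_0^\infty\big(\mathcal E(q,r)-1+q'\big)_+\,dr,\qquad q,q'\in[0,1]. \tag{4}$$

Define $T_{\rm lin}$ in the same way from

$$\mathcal E_{\rm lin}(q,r)=\frac{1-b^2q}{1+r(1-b^2q)}.$$

Put $\theta_j=\theta$ for $j\le n$ and $\theta_j=1$ for $j>n$.

**Lemma 2.** *With the infimum over $q_j\in[0,1]$ such that $q_0=q_L=1$,*

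$$\lim_N\frac1NH(S_L\mid S_0,\hat J)=\inf\sum_{j=1}^LT(\theta_jq_{j-1},q_j). \tag{5}$$

*The same formula holds for $\check J$, with $T_{\rm lin}$ in place of $T$ in the term $j=l$.*

Call a sequence $p_0=1,p_1,p_2,\dots$ in $[0,1]$ a *profile* if it is eventually zero. Its index is the distance from the output. Its cost is $\sum_{j\ge0}T(p_{j+1},p_j)$. Let $\mathcal H$ be the infimum of the cost over all profiles.

**Lemma 3.**

*(i) $T$ is continuous, nonincreasing in $q$ and nondecreasing in $q'$. Moreover $T\le\ln2$, $T(0,q')\le3q'^2$ and $T(q,0)=T_{\rm lin}(q,0)=0$.*

*(ii) For $\theta,q,q'\in[0,1]$, with $a(q)=\frac2\pi\arccos q$,*
$$q'^2\le q^2-c\,q^2a(\theta q)+C\,T(\theta q,q').$$

*(iii) For each $D\ge1$, some profile of cost at most $\mathcal H+Cb^{4D}$ has $p_j\le Cb^{2j}$ for all $j$ and $p_j=0$ for $j\ge D$.*

*(iv) For $q,q'\le1/2$, we have $|T_{\rm lin}(q,q')-T(q,q')|\le C(q+q')^4$.*

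In the formula for $\check J$, insert $q_j=p_{L-j}$ for $j\ge1$, using the profile of (iii) with $D=L-n$. The first $n$ terms vanish. By (iv),

$$\lim_N\frac1NH(S_L\mid S_0,\check J)\le\mathcal H+Cb^{2L}+Cb^{8k}. \tag{6}$$

For a lower bound on (5), it suffices to consider paths of cost at most $\ln2$, since $\mathcal H\le\ln2$. Summing (ii) gives

$$\sum_{j<n}q_j^2\,a(\theta q_j)\le C_1, \tag{7}$$

with $C_1$ independent of $\theta$. Some term is therefore at most $C_1/n$. Since $a(\theta q_j)\ge a(1-\sigma^2)\ge\sigma/2$, this term has $q_j\le1/2$. Then $a(\theta q_j)\ge1/2$, so in fact $q_j^2\le2C_1/n$.

By (i), the cost of the profile $(1,q_{L-1},\dots,q_j,0,\dots)$ exceeds the cost of the path by at most $3q_j^2$. Consequently,

$$\lim_N\frac1NH(S_L\mid S_0,\hat J)\ge\mathcal H-C/L. \tag{8}$$

Equations (2), (3), (6), (8) and Lemma 1 prove (a). ∎

### 3.4 Crystalline phase

We prove (b). We first construct a short list of candidates for $P_k$, then one for the weights. The field selects from the last list.

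**Non-Gaussian projections.** Write $S_0=\operatorname{sgn}g$ with $g$ standard Gaussian. Let $\langle\cdot\rangle$ denote the average over $g$ at fixed weights. Define a smoothed network by

$$h_0=g,\qquad x_j=\phi(h_j),\qquad h_{j+1}=W_{j+1}x_j,\qquad \phi(u)=\tanh(u\ln N).$$

Each weight matrix is independent of its input, so induction gives $\mathbb E\langle|x_j-S_j|^2\rangle=o(N)$. Put

$$\Sigma=\langle x_Lx_L^T\rangle,\qquad f(u)=u(3-2u^2)e^{-u^2/2}.$$

The function $f$ is chosen so that $\mathbb Ef'(Z)=0$ for a standard normal $Z$.

**Lemma 4.** *Let $1\le k\le L-1$. There are a deterministic number $\kappa\ge cb^{4k}$ and an $N\times N$ matrix $V$, depending on the weights, with $\|V\|=O(1)$ and columns $|v_i|\le2$, such that*

$$\big|\langle x_Lf(v_i\cdot x_L)\rangle-\kappa P_ke_i\big|=o(1),\qquad \langle f'(v_i\cdot x_L)\rangle=o(1),$$

*uniformly over all but $o(N)$ indices $i$.*

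**Lemma 5.** *For any weights with $\|W_j\|\le3$, the set*

$$\mathcal K=\big\{\langle x_Lf(v\cdot x_L)\rangle-\Sigma v\,\langle f'(v\cdot x_L)\rangle:\ |v|\le2\big\}$$

*has a $(1/\ln N)$-net with $\exp\tilde O(1)$ points.*

**Comparing two networks.** Draw $W'$ from the posterior given $Y$ alone, and mark its quantities by primes. Then $(W',Y)$ has the same law as $(W,Y)$.

Let $p,p'$ be the output distributions of the two sign networks, and let $\hat p$ be the empirical distribution of $Y$. We use the relative Vapnik–Chervonenkis inequality [19, Theorem 5.1]. For a class of sets with growth function $\mathcal S$, it gives

$$|p(\mathcal A)-\hat p(\mathcal A)|\le u\sqrt{\max\{p(\mathcal A),\hat p(\mathcal A)\}}$$

for every $\mathcal A$ in the class, except with probability at most $8\mathcal S(2M)e^{-Mu^2/4}$.

For intersections of two half-spaces, $\ln\mathcal S(2M)\le CN\ln\alpha$. Applying the inequality to both networks, we obtain for all these sets

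$$\Big|\sqrt{p(\mathcal A)}-\sqrt{p'(\mathcal A)}\Big|\le\eta:=C\sqrt{\ln\alpha/\alpha}. \tag{9}$$

Call a matrix *$(\gamma,\delta)$-small* if it is the sum of a matrix of rank at most $\gamma N$ and a matrix of norm at most $\delta$. Under sums, both parameters add. Under products, the first parameters add and the second multiply. A matrix whose columns have length at most $d$ is $(\gamma,d/\sqrt\gamma)$-small. From now on, $\gamma=\ln^{-4}\alpha$.

Take the teacher's matrix $V$ from Lemma 4, and put

$$\mathsf M=\langle S_L\,f(V^TS_L)^T\rangle,\qquad \mathsf M'=\langle S'_L\,f(V^TS'_L)^T\rangle.$$

The two output covariances have total trace $2N$. Hence their sum is at most $1/\gamma$ on a subspace of codimension at most $2\gamma N$.

For a unit vector $w$ in that subspace, write $(w\cdot S_L)_\pm$ and $f(v_i\cdot S_L)$ as integrals of indicators of half-spaces. Since $f'$ is integrable, (9) and Chebyshev's inequality give

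$$|w\cdot(\mathsf M-\mathsf M')e_i|\le C\int_0^\infty\min\Big\{\eta,\frac{\eta}{\sqrt\gamma\,u},\frac1{\gamma u^2}\Big\}du\le\frac{C\eta\ln\alpha}{\sqrt\gamma}.$$

Thus $\mathsf M-\mathsf M'$ is $(3\gamma,C\eta\gamma^{-3/2})$-small.

Replacing $S_L,S'_L$ by $x_L,x'_L$ changes these matrices by $o(N)$ in nuclear norm, because $f$ is bounded and Lipschitz and $\|V\|=O(1)$. Such changes are $(o(1),o(1))$-small. By Lemma 4, the smoothed $\mathsf M$ differs from $\kappa P_k$ by an $(o(1),o(1))$-small matrix. The smoothed $\mathsf M'$ equals

$$K'+\Sigma'V\operatorname{diag}(d_i),\qquad d_i=\langle f'(v_i\cdot x'_L)\rangle, \tag{10}$$

where the columns of $K'$ lie in $\mathcal K'$.

For either network, smoothing changes the numbers $\langle f'(v_i\cdot S_L)\rangle$ by amounts whose squares sum to $o(N)$. Since $f''$ is integrable, (9) and Lemma 4 give $|d_i|\le C\eta$ for all but $o(N)$ indices. Also, $\Sigma'$ is $(\gamma,1/\gamma)$-small and $V$ is $(\gamma,2/\sqrt\gamma)$-small. The second term of (10) is therefore $(3\gamma,C\eta\gamma^{-3/2})$-small.

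Let $\mathcal L_k$ consist of all matrices with columns in the net of $\mathcal K'$, divided by $\kappa$. This list depends only on $W'$ and has $\exp\tilde O(N)$ members. We have shown that, with probability tending to one, some $\bar P_k\in\mathcal L_k$ satisfies

$$P_k-\bar P_k\ \text{ is }\ \big(C\gamma,\ C\eta\gamma^{-3/2}b^{-4k}\big)\text{-small}. \tag{11}$$

For $k=0$, take $\mathcal L_0=\{I\}$.

**From products to weights.** Let $0\le k\le L-2$ and $l=L-k$, so that $P_{k+1}=P_kW_l$. Choose $\delta=C\eta\gamma^{-3/2}b^{-4k}$ large enough to cover (11) for both $k$ and $k+1$. For the correct pair of candidates, $\bar P_kW_l-\bar P_{k+1}$ is $(C\gamma,4\delta)$-small.

For each pair in $\mathcal L_k\times\mathcal L_{k+1}$, choose a matrix $\bar W$ with $\|\bar W\|\le3$ that has this property in place of $W_l$. If there is none, take $\bar W=0$. Let $\bar\Pi$ project onto the right singular vectors of $\bar P_k$ with singular values at least $\delta/\sqrt\gamma$. The matrices $\bar\Pi\bar W$ form a list $\mathcal L$. On the exceptional event that some $\|W'_j\|>3$, put $\mathcal L=\{0\}$.

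Let $\Pi$ be the corresponding projection for $P_k$, at the larger threshold $\delta/\gamma$. For the correct pair, $\bar P_k(\bar W-W_l)$ is $(C\gamma,8\delta)$-small and $P_k(I-\bar\Pi)$ is $(C\gamma,2\delta/\sqrt\gamma)$-small.

Inverting on the two singular subspaces shows that $\bar\Pi(\bar W-W_l)$ and $\Pi(I-\bar\Pi)$ are $(C\gamma,8\sqrt\gamma)$-small. Their norms are at most $6$, so their Frobenius norms are at most $C\sqrt{\gamma N}$. It follows that

$$\|W_l-\bar\Pi\bar W\|_F\le\|(I-\Pi)W_l\|_F+C\sqrt{\gamma N}.$$

The projection $\Pi$ is independent of $W_l$, and $\delta^2/\gamma^2=C\ln^{21}\alpha/(\alpha b^{8k})\le t$. Therefore

$$\limsup_N\frac1N\,\mathbb E\min_{U\in\mathcal L}\|U-W_l\|_F^2\le1-\nu_k([t,\infty))+C\sqrt\gamma. \tag{12}$$

**Selection by the field.** Let $U_*$ attain the minimum in (12). Let $\hat U\in\mathcal L$ minimize $\|\Xi_l-\sqrt{\varepsilon N}\,U\|_F$. Expanding the squares gives

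$$\|\hat U-W_l\|_F^2\le\|U_*-W_l\|_F^2+\frac4{\sqrt{\varepsilon N}}\max_{U\in\mathcal L}|G_l\bullet U|.$$

The list is independent of $G_l$. The last term therefore has expectation at most

$$C\sqrt{\ln(2|\mathcal L|)/\varepsilon}=o(N). \tag{13}$$

The posterior mean estimates $W_l$ at least as well as $\hat U$. Hence $1-R^-(l)$ is at most the right side of (12). This proves (b). ∎

### 3.5 Role of the symmetry-breaking field

By (13), the proof of (b) works even with $\varepsilon=(\ln N)^{C_L}/N$, for a suitable constant $C_L$. Up to logarithms, this field supplies as much information as a labelling of the hidden neurons.

The liquid statement also holds without a field. Let $\rho_N$ be the mean overlap of layer $l$ between the teacher and a zero-field student, after optimal signed permutations of its rows and columns. Apply the selection argument to the $e^{O(N\ln N)}$ permuted student matrices, each multiplied by $\rho_N$. It gives $R_{N,\varepsilon}(l)\ge\rho_N^2-o(1)$. Thus (a) also bounds $\limsup_N\rho_N^2$.

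## 4 Conclusion and outlook

### 4.1 Conclusion

For large $\alpha$ and $L\ge\alpha^4$, the fully connected teacher-student network has a liquid-crystal profile. Its penetration depth is $\ln\alpha/(4\ln(\pi/2))+O(\ln\ln\alpha)$. To leading exponential order, each further crystalline layer costs a factor $(\pi/2)^4\approx6.09$ in data. The outputs and the field suffice to reach this depth, so knowing the inputs does not change its leading term.

The result has the following limits.

- We do not claim that the condition $L\ge\alpha^4$, or the lower bound on the overlap, is optimal.
- A liquid layer has small overlap with the teacher. Rotation-invariant functions of its weights may still be correlated with the data.
- The estimator uses posterior sampling and an exhaustive search.

### 4.2 Outlook

It remains to find the exact overlap profile inside the crystal and the order of the transitions. The other setting of [1], with independent random inputs and outputs, is not treated here. Both halves of our proof use the fact that a teacher generated the data.

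## A Decoupling of the patterns

We prove Lemma 1. Put $m(q)=\frac2\pi\arcsin q$.

Let $K^{(j)}_{\mu\nu}=S_j^\mu\cdot S_j^\nu/N$. For $\mu\ne\nu$ and given the previous layer, this is the mean of $N$ independent signs with expectation $m(K^{(j-1)}_{\mu\nu})$. Since $|m(q)|\le|q|$, its fourth moment is $O(N^{-2})$. Since $m(q)^2\le b^4q^2+q^4$, induction gives

$$\limsup_NN\,\mathbb E\big(K^{(j)}_{\mu\nu}\big)^2\le(1-b^4)^{-1}<2. \tag{14}$$

The quantity $\mathcal T$ is the mean relative entropy, given $(X,\hat J)$, of the joint output law with respect to the product of its marginals. By data processing, it is at most the same quantity for the full trajectories. The chain rule bounds this by a sum over the $nN$ noisy neurons, as follows.

For a neuron in layer $j\le n$, put $K=K^{(j-1)}$. Its values on the $M$ patterns are

$$s=\operatorname{sgn}(\sqrt\theta\,u+\sigma\zeta).$$

Given the previous layer, $u$ and $\zeta$ are independent $\mathcal N(0,K)$ vectors, and $u$ is determined by $\hat J_j$. Define $s'$ in the same way, using $\zeta'\sim\mathcal N(0,I)$. The neuron contributes $H(s'\mid K,u)-H(s\mid K,u)$. We bound this difference by coupling $s$ and $s'$.

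Let $\tau=\sigma\ln L$ and $\mathcal A=\{\mu:|u_\mu|\le\tau\}$. Then $\mathbb E|\mathcal A|\le\tau M$. If $|K_{\mu\nu}|\le1/2$, both indices lie in $\mathcal A$ with probability at most $C\tau^2$. Use (14) for these pairs and the fourth moment bound for the others. For large $N$, the principal submatrix $K_{\mathcal A}$ then satisfies

$$\mathbb E\|K_{\mathcal A}-I\|_F^2\le C\tau^2\alpha M.$$

Couple the noises so that $\zeta_{\mathcal A}=K_{\mathcal A}^{1/2}\zeta'_{\mathcal A}$. Given $(K,u)$, the numbers $d_\mu^2=\mathbb E(\zeta_\mu-\zeta'_\mu)^2$ obey

$$\sum_{\mu\in\mathcal A}d_\mu^2=\|K_{\mathcal A}^{1/2}-I\|_F^2\le\|K_{\mathcal A}-I\|_F^2.$$

For $\mu\in\mathcal A$, the sum $\zeta_\mu+\zeta'_\mu$ has variance at least $2$ and is independent of the difference. Any fixed threshold therefore separates the two variables with probability at most $Cd_\mu$. Outside $\mathcal A$, a Gaussian tail bound gives disagreement probability at most $L^{-2}$.

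By Cauchy–Schwarz, the expected fraction of disagreements is at most $C\sqrt\alpha\,(\ln L/L)^{3/2}$. Fano's inequality bounds the contribution of the neuron by $CM\sqrt\alpha\,L^{-3/2}\ln^{5/2}L$. Summing over the $nN$ neurons proves the lemma. ∎

## B Entropy of one pattern

### B.1 Proof of Lemma 2

**The cited formula.** Consider a network $x_j=\varphi_j(W_jx_{j-1},A_j)$ with input $x_0=(1,\dots,1)$. Assume that the noises $A_j$ have bounded independent identically distributed coordinates, and that the activations are smooth and bounded with bounded derivatives. Normalize them by $\mathbb E\varphi_j(Z,A_j)^2=1$.

For the scalar $x=\varphi_j(\sqrt qZ_1+\sqrt{1-q}Z_2,A_j)$, put

$$\Psi_j(q,r)=I(x;\sqrt r\,x+Z_3\mid Z_1).$$

Let $z$ be a standard Gaussian vector. Theorem 1.1 of [11] states that $i_j(r)=\lim_NN^{-1}I(x_j;\sqrt r\,x_j+z\mid W)$ exists and satisfies

$$i_0=0,\qquad i_j(r)=\inf_{r'\ge0}\ \sup_{q\in[0,1]}\Big\{i_{j-1}(r')+\Psi_j(q,r)-\frac{r'}2(1-q)\Big\}. \tag{15}$$

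In the notation of [11], the free energy is $-i_j-1/2$, and $r'=2z_1$, $q=y_1$. The optimization over $(z_2,y_2)$ is a double Legendre transform of the convex function $r/2-i_{j-1}(r)$, and has been carried out.

The function $\Psi_j$ is continuous, concave and nonincreasing in $q$ [9, Appendix B]. Its derivative in $r$ is half the minimal mean square error [20].

**Extension to our activations.** We need (15) for

$$\operatorname{sgn}(\tilde h)\quad\text{and}\quad b\tilde h+\sqrt{1-b^2}\,A',\qquad\text{where }\tilde h=\sqrt{\theta_j}\,h+\sqrt{1-\theta_j}\,A, \tag{16}$$

with independent standard normal $A,A'$. Approximate these in Gaussian $L^2$ by admissible activations with truncated noise. Run the exact and approximate networks with the same weights and noises. The law of large numbers, applied layer by layer, shows that their limiting mean square distance per neuron tends to zero as the approximation improves.

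Gaussian-channel information is continuous in this distance. Indeed, split the channel noise into independent parts of variance $1-u$ and $u\le1/2$, and add them to $x'$ and $x-x'$ respectively. This gives

$$I(x;x+z)\le I(x';x'+z)+u\,\mathbb E|x'|^2+\mathbb E|x-x'|^2/(2u),$$

and the same holds conditionally. Hence the approximate $i_j$ converge locally uniformly, and the approximate $\Psi_j$ converge uniformly in $q$.

The function $\sup_q\{\Psi_j(q,r)-r'(1-q)/2\}$ decreases to a finite limit as $r'\to\infty$, whereas $i_{j-1}$ is nondecreasing. We may therefore restrict $r'$ in (15) to a bounded interval, at a uniformly small error. Thus (15) passes to the limit.

**Path form.** Put $T_j(q,q')=\sup_r\{\Psi_j(q,r)-r(1-q')/2\}$. For the two activations in (16), this equals $T(\theta_jq,q')$ and $T_{\rm lin}(\theta_jq,q')$ respectively. Let $E_j(q)$ be the infimum of the cost of a $j$-step path from $1$ to $q$. We claim that

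$$i_j(r)=\inf_q\{E_{j-1}(q)+\Psi_j(q,r)\}=\inf_q\Big\{E_j(q)+\frac r2(1-q)\Big\}.$$

The last expression is correct for $j=0$. Substituting it for $i_{j-1}$ in (15), and using concavity in $q$, gives the first equality. Concavity in $r$ gives the second.

The last layer is binary. As $r\to\infty$, its information per spin tends to its entropy per spin uniformly in $N$, and $\Psi_L(q,r)\to T_L(q,1)$ uniformly in $q$. This gives the path formula for the output entropy.

**Application.** A known input can be made $(1,\dots,1)$ by changing signs of columns of the first weight matrix. Given $\hat J$, one pattern passes through a network with weights $\hat J/\sqrt N$ and the sign activations of (16). This proves (5).

Given $\check J$, regard $OS_l$ as the state of layer $l$. It equals $O\operatorname{sgn}(O^T\tilde h)$, where $\tilde h$ is the noisy field computed with $\check J_l$. The matrix $O$ is independent of $(\check J,\tilde h)$.

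This state has length $\sqrt N$. Its component along $\tilde h$ is $|O^T\tilde h|_1/|\tilde h|=(b+o(1))\sqrt N$, and its orthogonal component has uniform direction. Since $|\tilde h|^2/N\to1$, it can be coupled to $b\tilde h+\sqrt{1-b^2}A'$ with mean square error $o(N)$.

The later weights are independent of this coupling. The two outputs therefore differ in $o(N)$ spins on average, and their conditional entropies differ by $o(N)$. This proves the second formula. ∎

### B.2 Proof of Lemma 3

We have $\mathcal E(q,0)=a(q)=1-m(q)$ and

$$a(q)(1-r)\le\mathcal E(q,r)\le\min\{(1+r)^{-1},e^{-r/2}\}. \tag{17}$$

The lower bound holds because $-\partial_r\mathcal E$ is the mean squared posterior variance [20], which is at most $\mathcal E$. The first upper bound comes from linear estimation. The second follows by bounding the posterior variance by its square root and integrating.

**(i)** The function $\mathcal E$ is continuous and nonincreasing in $q$, and $T(0,1)=\ln2$. The assertions follow from (4) and (17).

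**(ii)** Put $p=\theta q$ and $\Delta=(q'-m(p))_+$, and abbreviate $T=T(p,q')$. By (17), $\Delta^2\le4a(p)T$. Since $m(p)\le q$, for any $c>0$ we have

$$q'^2\le m(p)^2+4q\sqrt{a(p)T}+4T\le m(p)^2+cq^2a(p)+(4+4/c)T.$$

Also, $q^2-m(p)^2\ge q^2(1-m(p)/p)$. The ratio $(1-m(p)/p)/a(p)$ extends to a positive continuous function on $[0,1]$. Take $2c$ to be its minimum.

**(iii)** Fix $D'\ge D$. Among profiles vanishing from index $D'$ on, choose one of minimal cost whose last nonzero entry is as early as possible.

First, $p_1\le1-c$. To see this, write $p_1=1-u$. By (17), deleting $p_1$ changes the cost by at most

$$\frac12\int_0^\infty\min\{e^{-r/2},u\}\,dr-T(p_1,1)\le u\ln(e/u)-\sqrt u/8.$$

This is nonpositive for small $u$, contrary to the choice of profile.

Second, the profile is nonincreasing. If $p_{j+1}>p_j$ for some $j\ge1$, deleting $p_j$ would not increase the cost, by (i). Summing (ii) with $\theta=1$ now gives $\sum_jp_j^2\le C$. Hence $p_j\le C/\sqrt j$.

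We improve this using stationarity. Let $\Psi(q,r)=\frac12\int_0^r\mathcal E(q,r')dr'$. This function is smooth on $[0,1)\times[0,\infty)$ and strictly concave in $r$. For $j\ge1$, let $r_j$ be the least $r\ge0$ with $\mathcal E(p_{j+1},r)\le1-p_j$. By (17),

$$r_j\le\frac{p_j}{1-p_j},\qquad p_j\le m(p_{j+1})+r_j. \tag{18}$$

The gradient of $T$ at $(p_{j+1},p_j)$ is $(\partial_q\Psi(p_{j+1},r_j),\,r_j/2)$. Lowering a positive $p_j$ cannot lower the cost, and $r_j=0$ if $p_j=0$. Since $\partial_q\mathcal E(0,0)=-b^2$, for $j\ge2$ we obtain

$$r_j\le-2\partial_q\Psi(p_j,r_{j-1})\le\big(b^2+C(p_j+r_{j-1})\big)r_{j-1}. \tag{19}$$

Beyond an absolute index, (18) and (19) give $r_j\le0.7r_{j-1}$ and $p_j\le0.7p_{j+1}+r_j$. Thus $p_j+r_j\le C(0.7)^j$. The corrections in (19) are now summable. It follows that $r_j\le Cb^{2j}$, and then $p_j\le Cb^{2j}$, uniformly in $D'$.

Choose $D'$ so large that the cost is at most $\mathcal H+b^{4D}$. Setting the entries from index $D$ on to zero adds at most $3p_{D-1}^2\le Cb^{4D}$.

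**(iv)** For a bounded variable with variance $v$ and third central moment $\mu_3$, the minimal mean square error is [20]

$$v-v^2r+(v^3-\mu_3^2/2)r^2+O(r^3).$$

Given $Z_1$, our sign has mean $y$, so $v=1-y^2$ and $\mu_3=-2yv$. Moreover, $\mathbb Ey^2=m(q)=b^2q+O(q^3)$ and $\mathbb Ey^4=O(q^2)$. Therefore

$$\mathcal E(q,r)=1-b^2q-r+2b^2qr+r^2+O((q+r)^3).$$

The function $\mathcal E_{\rm lin}$ has the same expansion. Both integrands in (4) vanish for $r>2q'$, which proves (iv). ∎

## C Non-Gaussian projections of the output

### C.1 Gaussian integration by parts

For smooth functions $A,B$ of $g$, define

$$\Gamma(A,B)(g)=\int_0^1\mathbb E_{g'}\Big[\nabla A\big(ug+\sqrt{1-u^2}\,g'\big)\Big]\cdot\nabla B(g)\,du,$$

where $g'$ is an independent copy of $g$. If $\langle A\rangle=0$, the Gaussian covariance identity gives

$$\langle A\,F(B_1,\dots,B_d)\rangle=\sum_i\big\langle\partial_iF\;\Gamma(A,B_i)\big\rangle. \tag{20}$$

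In particular, $\langle\Gamma(A,B)\rangle=\langle AB\rangle$. All the vectors $x_j$ are odd in $g$, so they are centered.

Fix weights of norm at most $3$. Let $z$ be a centered Gaussian vector whose covariance has norm $O(1/N)$. For a fixed layer $j_0$, put $A=z\cdot x_{j_0}$ and $\mathsf D=\partial x_L/\partial h_{j_0}$. With variances taken over $g$, we claim that

$$\mathbb E_z\sup_{j,\,|w|\le1}\Big[\operatorname{Var}\Gamma(A,w\cdot x_j)+\operatorname{Var}\Gamma(w\cdot x_j,A)+\operatorname{Var}(w\cdot\mathsf Dz)\Big]=\tilde O(1/N). \tag{21}$$

The supremum is inside the expectation, so $w$ may depend on $z$.

All Jacobians between layers have norm $\tilde O(1)$. Consider two perturbations with first-order effects $\dot h_{j'}$ and $\dot h'_{j'}$ on the fields. The mixed second derivative of $w\cdot x_j$ along them is

$$\sum_{j'\le j}\sum_i\phi''(h_{j',i})\,\Big[\Big(\frac{\partial x_j}{\partial x_{j'}}\Big)^Tw\Big]_i\,\dot h_{j',i}\,\dot h'_{j',i}.$$

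The derivative in a unit direction of each function in (21) is a sum of averages of such expressions, possibly with $z$ in place of $w$.

In every expression, one of the three vectors is a linear image of $z$. The matrix producing it has norm $\tilde O(1)$ and depends on neither $z$, $w$ nor the chosen direction. The maximum norm of this vector therefore has mean square $\tilde O(1/N)$. The other two vectors have Euclidean norm $\tilde O(1)$. Hölder's inequality and the Gaussian Poincaré inequality prove (21).

The Poincaré inequality also shows that every $x_j$ has covariance of norm $\tilde O(1)$.

### C.2 Proof of Lemma 5

Take $z\sim\mathcal N(0,I/N)$. By (20), its inner product with the element of $\mathcal K$ indexed by $v$ is

$$\big\langle f'(v\cdot x_L)\,(\Gamma-\langle\Gamma\rangle)\big\rangle,\qquad \Gamma=\Gamma(z\cdot x_L,v\cdot x_L).$$

By (21), the expected supremum over $v$ is $\tilde O(N^{-1/2})$. Thus $\mathcal K$ has Gaussian width $\tilde O(1)$. Sudakov's inequality gives the required net. ∎

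### C.3 Proof of Lemma 4

Put $l=L-k$. By exchangeability, it suffices to prove both estimates in probability for one neuron $i$ of layer $l$.

Let $\omega$ be its incoming row of $W_l$ and $\chi$ its outgoing column of $W_{l+1}$. A superscript $0$ denotes the cavity network, in which both are set to zero. The cavity network, $\omega$ and $\chi$ are independent. Put

$$\bar v_i=P^0_{k+1}\omega,\qquad \bar A=\bar v_i\cdot x_L^0,\qquad h=\omega\cdot x_{l-1}.$$

The vectors $\bar v_i$ are the columns of $P_k\big(W_lW_l^T-\operatorname{diag}(W_lW_l^T)\big)$. This matrix has norm $O(1)$, and $|\bar v_i|\to1$.

**Covariances.** In this step and the next we work in the cavity network and omit the superscript. One missing neuron does not affect the limits.

Define $u_L=x_L$ and $u_{j-1}=W_j^Tu_j$. Concentration of quadratic forms in $\omega$ gives, up to $o(1)$,

$$\langle\bar A^2\rangle=\frac{\langle|u_{l-1}|^2\rangle}N,\qquad \langle\bar Ah\rangle=\frac{\langle u_{l-1}\cdot x_{l-1}\rangle}N,\qquad \langle h^2\rangle=1.$$

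Condition on all the fields produced by one input. Each $W_j$ is then an independent Gaussian matrix on the orthogonal complement of $x_{j-1}$. Thus

$$u_{j-1}=\frac{u_j\cdot h_j}{|x_{j-1}|^2}\,x_{j-1}+\frac{|u_j|}{\sqrt N}\,z_j,$$

where $z_j$ is a fresh standard Gaussian vector in that complement.

We have $|x_j|^2/N\to1$ and $x_j\cdot h_j/N\to b$. Backward induction gives $u_{j-1}\cdot x_{j-1}/N=u_j\cdot h_j/N\to b^{L-j+1}$. The normalized quantities in the covariances are bounded when $\|W_j\|\le3$, so their averages over $g$ also converge. Hence

$$\langle\bar A^2\rangle\to s_k^2:=\sum_{j=0}^{k+1}b^{2j}\in[1,3],\qquad \langle\bar Ah\rangle\to b^{k+1}.$$

Define $v_i=\bar v_i/\langle\bar A^2\rangle^{1/2}$ and $A=v_i\cdot x_L^0$. On the exceptional event that $|v_i|>2$ or $\langle\bar A^2\rangle<1/2$, set $v_i=0$. The stated bounds on $V$ follow.

**Mean response.** Put $\Phi_j=\operatorname{diag}\phi'(h_j)$ and

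$$\mathsf D=\frac{\partial x_L}{\partial h_{l+1}}=\Phi_LW_L\Phi_{L-1}\cdots W_{l+2}\Phi_{l+1}.$$

We claim that

$$\mathbb E\,\|\langle\mathsf D\rangle-b^kP_{k-1}\|_F^2=o(N). \tag{22}$$

Expand the square using two independent inputs $g,g'$, and condition on all their fields. Each $W_j$ then differs from an independent Gaussian matrix by a matrix of rank at most two. Making these replacements changes the expected normalized traces by $\tilde O(1/N)$. Up to this error, the left side of (22) divided by $N$ is

$$\mathbb E\prod_{j>l}\frac{\operatorname{tr}\Phi_j(g)\Phi_j(g')}N-2b^k\,\mathbb E\prod_{j>l}\frac{\operatorname{tr}\Phi_j(g)}N+b^{2k}.$$

At every layer, the two fields have variances tending to $1$ and correlation tending to $0$. Also, $\phi'(u)du$ converges to $2\delta_0$. By Hoeffding's inequality, the factors in the two products are $b^2+o(1)$ and $b+o(1)$ respectively, outside an event of probability $O(1/N)$. They are always $\tilde O(1)$. This proves (22).

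Since $\chi$ is independent of the cavity network and $P_{k-1}\chi=P_ke_i$, it follows that

$$\langle\mathsf D^0\rangle\chi=b^kP_ke_i+o(1). \tag{23}$$

**Gaussian limit.** Apply (20) and (21) to the cavity network, with $z=\bar v_i$ and with $z=\omega$. Taking exponential test functions shows that $(A,h)$ converges in law to a standard normal pair with correlation

$$\rho=b^{k+1}/s_k.$$

The solution $F$ of Stein's equation $F'(u)-uF(u)=f'(u)$ has bounded derivative. Inserting it in (20) gives $\langle f'(A)\rangle=\tilde O(N^{-1/2})$. Now use (20) with first argument $w\cdot x_L^0$ and take the supremum over unit $w$. In Euclidean norm,

$$\langle x_L^0f(A)\rangle=\langle x_L^0A\rangle\langle f'(A)\rangle+\tilde O(N^{-1/2})=o(1). \tag{24}$$

**Restoring the neuron.** Restoring it adds $\phi(h)\chi$ to $h_{l+1}$. The first-order change $\dot h_j$ of each later field is $\phi(h)$ times a linear image of $\chi$. Thus $|\dot h_j|=\tilde O(1)$, and $|\dot h_j|_\infty$ has mean square $\tilde O(1/N)$.

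The Taylor remainder created in layer $j$ has length at most $\|\phi''\|_\infty|\dot h_j|_\infty|\dot h_j|$. Later layers multiply it by $\tilde O(1)$. Hence

$$x_L=x_L^0+\phi(h)\,\mathsf D^0\chi+\varrho,\qquad \langle|\varrho|^2\rangle=\tilde O(1/N).$$

Because $\chi$ is independent of $(v_i,\mathsf D^0)$, we also have $\langle(v_i\cdot x_L-A)^2\rangle=\tilde O(1/N)$. This proves $\langle f'(v_i\cdot x_L)\rangle=o(1)$.

Use $\|\Sigma\|=\tilde O(1)$ to replace $f(v_i\cdot x_L)$ by $f(A)$. Then (24) and the last variance bound in (21) give

$$\langle x_Lf(v_i\cdot x_L)\rangle=\langle\phi(h)f(A)\rangle\,\langle\mathsf D^0\rangle\chi+o(1).$$

The scalar factor converges to $\mathbb E[\operatorname{erf}(\lambda Z)f(Z)]$, where $\lambda=\rho/\sqrt{2(1-\rho^2)}$. This expectation vanishes at $\lambda=0$, and its derivative in $\lambda$ is $3\lambda^2(1+\lambda^2)^{-5/2}/\sqrt{2\pi}$. Integrating and using (23) proves the lemma, with

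$$\kappa=\frac{b^k\rho^3}{\sqrt{2\pi}\,(2-\rho^2)^{3/2}}\ge c\,b^{4k}.\qquad∎$$
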